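# Discrete Voltage Control in Lossy Meshed PQ Networks: Size-Independent Rounding under a Loading Condition

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Capacitor banks, reactors and interruptible loads are switched in whole units, but they are often dispatched as if they were continuous. In this paper, we bound the resulting voltage error under the exact AC power flow equations, with line losses and arbitrary topology. We consider balanced networks of resistive-inductive lines with PQ loads and fixed-phasor sources, at an operating point that satisfies a contraction-type loading condition. Let $\sigma$ be the largest voltage step of a device at its own bus, $\kappa$ the ratio of the largest to the smallest short-circuit impedance, and $2\alpha$ the spread of the line impedance angles. We give a randomized polynomial-time algorithm that turns a continuous dispatch into a discrete one of no greater cost. Every voltage moves by $O(\sigma\kappa^{\gamma}\log^{5/2}(2\kappa/\sigma))$, where $\gamma=\sin^2(\alpha/2)$, provided that this amount stays within the region covered by the loading condition. The implied constant depends on the loading margin, and not on the number of buses or devices. The exponent $\gamma$ is optimal. With any smaller exponent a suitable action need not exist, and finding one is NP-hard even when some action has error at most $\sigma$.

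## 1. INTRODUCTION

Operators hold bus voltages within limits largely by switching devices that are either on or off. Enumerating the combinations is not possible in a large system. Liu, Clark, Lee, Bushnell, Kirschen and Poovendran [15] called for a scalable method with provable guarantees, and gave one based on submodularity. Their guarantee is a ratio for the difference between a large constant and the control cost, so it does not keep any particular bus near its limits. It is also proved for a linearized model without losses or angle coupling.

Losses change the structure of the problem. A lossless network obeys a maximum principle: an injected current has its largest effect at the bus where it enters. Once lines have different R/X ratios, a passive network can amplify that effect. As we show, the amplification is unbounded however small the spread of the ratios.

Methods that keep the exact equations usually solve a continuous relaxation and then round each device [20]. The rounding errors of many devices can add up at one bus. We ask whether the devices can instead be rounded together, so that the error is comparable to the step of a single device no matter how large the grid is.

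We answer this question for balanced networks of resistive-inductive lines with PQ loads and fixed-phasor sources. Our contributions are as follows.

- We give a randomized polynomial-time rounding algorithm (Theorem 1). Suppose that the continuous dispatch has loading index $\xi<1$ on a neighborhood of radius $r$, that $\sigma\le1$, and that
$$\Delta=\frac{C}{1-\xi}\,\sigma\,\kappa^{\sin^2(\alpha/2)}\ln^{5/2}\frac{2\kappa}{\sigma}\le r,$$
where $C$ is an absolute constant. Then the algorithm returns a discrete action of no greater cost, with an exact AC solution within $\Delta$ of the continuous one at every bus.
- We prove that the exponent cannot be lowered for any $\alpha>0$, and that the same exponent is an NP-hardness threshold (Theorem 2).
- We develop two tools for lossy networks. One is an inequality that replaces the maximum principle (Lemma 4). The other shows that each device affects only boundedly many essentially different voltage constraints, even when it affects every bus (Lemma 7).

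The continuous dispatch is an input, and we do not claim to optimize it globally. PV buses and tap changers are not covered. The constant $C$ is large, so Theorem 1 is a statement about small steps rather than a design rule.

Section 2 discusses earlier work, and Section 3 gives the model and background. Section 4 contains the algorithm, its analysis and the lower bound. Section 5 evaluates the amplification factor, and Section 6 lists open questions.

## 2. RELATED WORK

Discrete Volt/VAR control under the AC equations has been addressed by homotopy [16] and by a relax-round-resolve method [20]. These methods usually succeed on large test cases, but carry no error bound. Approximation schemes are available for radial networks [6, 13]. We know of no published size-independent bound for lossy meshed networks. Our passage from a linear estimate to an exact solution is the usual fixed-point argument [3], with an index of the type used in [21].

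Voltage gain above unity in passive RC networks is classical [7, 8]. Complex-weighted networks are compared with real ones in [18]. For differential operators with coefficients in a sector of half-angle $\alpha$, $L^p$ estimates hold when $|1-2/p|\le\cos\alpha$ [4, 5]. Our exponent $\gamma$ is the reciprocal of the largest such $p$, and that theory suggested Lemma 4.

General rounding results come from discrepancy theory. Banaszczyk's theorem [1] and the Gram–Schmidt walk [2] lose a factor $\sqrt{\log n}$ for $n$ constraints. The recent solution of the Komlós problem [10] bounds the error by the largest Euclidean column norm, which here can grow like $\sqrt n$. Harvey [12] applies the local lemma to matrices with bounded row and column sums. Our column sums are unbounded, and Lemma 8 adapts his stratification to this case. The matrix $Q$ of Lemma 6 has the form of the covariance bound in [11]. The linear program that preserves the cost is due to Linhares and Swamy [14], in the form given in [19].

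## 3. SYSTEM MODEL AND PRELIMINARIES

This section fixes the network model and collects the standard facts that we use. The imaginary unit is $\mathbf j$, a star denotes conjugate transpose, and $|\cdot|$ acts entrywise on vectors and matrices.

### 3.1 Power System Model

The network has $n$ load buses and one or more source buses with fixed voltage phasors. Every load bus has a path to a source. Lines have nonnegative resistance and reactance, so their impedance angles lie in an interval $[\beta-\alpha,\beta+\alpha]$ with $0\le\alpha\le\pi/4$. We put $\gamma=\sin^2(\alpha/2)$. Let $Y$ be the load-bus block of the admittance matrix of the series elements, and let $Z=Y^{-1}$. Both matrices are symmetric.

Each fixed load, and each of $m$ switchable devices, injects a current
$$\iota(U_k)=(S/U_k)^*-yU_k$$
at its bus $k$, where $S$ and $y$ are complex constants of that element. Line charging counts as a fixed load, and a bank with several stages counts as several devices. Device $j$ is at bus $k(j)$, and its current $\iota_j$ is multiplied by its setting $x_j\in[0,1]$. If $F_k(U_k,x)$ is the total injection at bus $k$ and $U^0$ is the no-load voltage, the AC power flow equations are
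$$U=U^0+ZF(U,x).\tag{1}$$

The admittance $y_e$ of line $e$ can be written as
$$e^{\mathbf j\beta}y_e=w_e(1+\mathbf j\tau_e),\qquad w_e>0,\quad|\tau_e|\le\tan\alpha.$$
We call this the rotated admittance. Define
$$L=\operatorname{Re}(e^{\mathbf j\beta}Y),\qquad G=L^{-1},\qquad R_i=G_{ii},\qquad\kappa=R_{\max}/R_{\min}.$$
By Lemma 1 below, $R_i$ is the short-circuit impedance $|Z_{ii}|$ up to a factor of two.

### 3.2 Background on Networks and the Local Lemma

We merge the sources into a ground node, at which every vector of voltage changes is zero. The energy of such a vector is
$$\mathcal E(\phi)=\phi^*L\phi=\sum_{e=kk'}w_e|\phi_k-\phi_{k'}|^2.$$
The maximum principle for the real Laplacian $L$ gives $0\le G_{ik}\le\min\{R_i,R_k\}$.

**Lemma 1.** *Every vector $\phi$ satisfies $|\phi_i|^2\le R_i\mathcal E(\phi)$. If $u=ZI$, then $\frac12I^*GI\le\mathcal E(u)\le I^*GI$. Moreover, $R_i/2\le|Z_{ii}|\le R_i$.*

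*Proof.* The first claim is the Cauchy–Schwarz inequality. Next,
$$\mathcal E(u)=\operatorname{Re}(e^{\mathbf j\beta}u^*I)\le\sqrt{\mathcal E(u)\,I^*GI}.$$
For $\phi=GI$ we have $I^*GI=\mathcal E(\phi)=|\phi^*Yu|\le\sec\alpha\sqrt{\mathcal E(\phi)\mathcal E(u)}$, and $\sec^2\alpha\le2$. Taking $I$ to be the unit vector $\mathbf e_i$ gives $|Z_{ii}|\ge\mathcal E(u)\ge R_i/2$ and $|Z_{ii}|^2\le R_i\mathcal E(u)\le R_i^2$. □

**Lemma 2 ([17]).** *Consider finitely many events, each determined by a subset of some independent random variables. Two events are neighbors if their subsets meet. Suppose that weights $\mu_V\in(0,1)$ satisfy $\Pr(V)\le\mu_V\prod_{V'}(1-\mu_{V'})$ for every event $V$, where $V'$ runs over its neighbors. Then repeatedly resampling the variables of an occurring event avoids all events after at most $\sum_V\mu_V/(1-\mu_V)$ expected resamplings.*

We also use Hoeffding's inequality: for real $b$ and independent uniform signs $g$, $\Pr(|b\cdot g|>t\|b\|_2)\le2e^{-t^2/2}$.

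## 4. PROPOSED ROUNDING FRAMEWORK

We first reduce the problem to balancing the columns of a complex matrix. We then derive the structure of that matrix from the network, give the algorithm, and prove the lower bound.

### 4.1 Problem Formulation

We are given a solution $(\hat x,\hat U)$ of (1) with $\hat x\in[0,1]^m$, and a cost vector $c\in\mathbb R^m$. The switching cost of [15] is affine in the device states, so it has this form up to a constant. We seek $z\in\{0,1\}^m$ with $c^Tz\le c^T\hat x$ whose voltages are close to $\hat U$.

The *device step* is
$$\sigma=\max_jR_{k(j)}|\iota_j(\hat U_{k(j)})|.$$
For a radius $r>0$, let $\lambda_k$ be the sum of $|y|+|S|(|\hat U_k|-r)^{-2}$ over all loads and devices at bus $k$. The *loading index* is
$$\xi=\max_i\sum_k|Z_{ik}|\lambda_k.$$

**Assumption 1.** *We have $0<\sigma\le1$, $\xi<1$, and $r<|\hat U_k|\le2$ for all $k$.*

For one line feeding one constant-power load, the condition $\xi<1$ becomes $|Z||S|<|\hat U|^2$ as $r\to0$. This describes the whole upper branch of the nose curve.

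Define $J_j=\iota_j(\hat U_{k(j)})/\sigma$, $d_j=|J_j|$ and $A_{ij}=Z_{ik(j)}J_j$, and let $a_i$ be row $i$ of $A$. The current of a device is at most twice its contribution to $\lambda_{k(j)}$. Hence
$$d_jR_{k(j)}\le1,\qquad\|a_i\|_1\le\rho:=2/\sigma,\qquad\rho\ge2.\tag{2}$$

**Lemma 3.** *Let $z\in[0,1]^m$ and $\Delta\le r$. If $\sigma\|A(z-\hat x)\|_\infty\le(1-\xi)\Delta$, then (1) with setting $z$ has a solution satisfying $\|U-\hat U\|_\infty\le\Delta$.*

*Proof.* The function $F_k(\cdot,z)$ is $\lambda_k$-Lipschitz on the disc of radius $r$ about $\hat U_k$. Thus $U\mapsto U^0+ZF(U,z)$ is $\xi$-Lipschitz in the maximum norm on the ball of radius $\Delta$ about $\hat U$. It moves $\hat U$ by $\sigma A(z-\hat x)$, so it maps that ball into itself and has a fixed point there. □

### 4.2 Voltage Gain in Lossy Networks

The next lemma limits how much currents injected at strong buses can be amplified at a weak bus. For a single injection and $\alpha=0$, it is the maximum principle.

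**Lemma 4.** *Let $u=ZI$, where $I$ is supported on buses with $R_k\le t_0$. If $R_i>t_0$, then*
$$|u_i|^2\le t_0\,(2R_i/t_0-1)^{2\gamma}\,\mathcal E(u).$$

*Proof.* Let $h=G\mathbf e_i$. Take $t\in(0,R_i)$ that is not a value of $h$, and let $\Omega_t=\{k:h_k>t\}$. A line $e=kk'$ *crosses* $t$ if $h_k<t<h_{k'}$. For such a line put $f_e=w_e(h_{k'}-h_k)$, and let $u_e(\cdot)$ be the affine function with $u_e(h_k)=u_k$ and $u_e(h_{k'})=u_{k'}$. With $\sum_e$ running over the lines that cross $t$, define
$$M(t)=\sum_ef_e|u_e(t)|^2,$$
$$P(t)=\sum_{\text{lines }kk'\subset\Omega_t}w_{kk'}|u_k-u_{k'}|^2+\sum_ef_e|u_e'|^2(h_{k'}-t).$$

The function $P$ is the energy above level $t$. It lies in $[0,\mathcal E(u)]$, jumps only downward, and satisfies $P'=-\sum_ef_e|u_e'|^2$.

The jump of $M$ at level $t$ is $-\sum_{k:h_k=t}|u_k|^2(Lh)_k$. Since $Lh=\mathbf e_i$, the function $M$ extends continuously to $(0,R_i)$ and tends to $|u_i|^2$ at $R_i$. A load bus with $h_k=0$ has only neighbors with $h=0$. So the lines crossing small levels start at the ground, and $M(t)=O(t^2)$ as $t\to0$.

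We have $(M/t+P)'=-\sum_ef_e|u_e'-u_e/t|^2\le0$. Therefore
$$M(t)+tP(t)\le t\,\mathcal E(u).\tag{3}$$

Now let $t>t_0$. No current is injected in $\Omega_t$, because $h_k\le R_k$. Taking the real part of $\sum_{k\in\Omega_t}u_k^*(e^{\mathbf j\beta}Yu)_k=0$, and substituting $u_{k'}=u_e(t)+(h_{k'}-t)u_e'$ on the crossing lines, gives
$$P(t)=-\sum_ef_e\operatorname{Re}\big[(1+\mathbf j\tau_e)\,u_e^*u_e'\big].\tag{4}$$
Put $s=t-t_0/2$, $v_e=su_e'$ and $H=s^{-2\gamma}(M+2sP)$. Using (4) and $1-2\gamma=\cos\alpha$, we obtain
$$\begin{aligned}s^{1+2\gamma}H'&=-2\gamma M+sM'+2sP\cos\alpha+2s^2P'\\&=\sum_ef_e\big[-2\gamma|u_e|^2+2\operatorname{Re}(\zeta_eu_e^*v_e)-2|v_e|^2\big],\end{aligned}$$
where $\zeta_e=1-\cos\alpha-\mathbf j\tau_e\cos\alpha$. Since $|\zeta_e|^2\le(1-\cos\alpha)^2+\sin^2\alpha=4\gamma$, each bracket is at most $-2(\sqrt\gamma|u_e|-|v_e|)^2$.

Hence $H$ is nonincreasing on $(t_0,R_i)$. By (3), its limit at $t_0$ is at most $(t_0/2)^{-2\gamma}t_0\mathcal E(u)$. Its limit at $R_i$ is at least $(R_i-t_0/2)^{-2\gamma}|u_i|^2$. □

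We use this lemma to control every bus by one real quadratic form. Let $D$ be the diagonal matrix with $D_{kk}=\sum_{j:k(j)=k}d_j$, and set
$$\hat L=L+D/(2\rho),\qquad\hat G=\hat L^{-1}.$$
The matrix $\hat G$ is entrywise nonnegative. Since $\hat L\mathbf 1\ge D\mathbf 1/(2\rho)$,
$$\hat GD\mathbf 1\le2\rho\mathbf 1.\tag{5}$$
The *class* of device $j$ is the number $t_j\in\{R_{\min},2R_{\min},4R_{\min},\dots\}$ with $t_j\le R_{k(j)}<2t_j$. Define the $m\times m$ matrix $K$ by
$$K_{jl}=t_j\operatorname{Re}(J_j^*J_l)\,\hat G_{k(j)k(l)}\quad\text{if }t_j=t_l,$$
and $K_{jl}=0$ otherwise. Let $\nu=2\kappa^\gamma\sqrt{1+\log_2\kappa}$.

**Lemma 5.** *We have $D\preceq2\rho L$, $K\succeq0$ and $K_{jj}\le1$. For every bus $i$ and real vector $g$,*
$$|(Ag)_i|^2\le\nu^2g^TKg.$$
*In particular, $|A_{ij}|\le\nu$.*

*Proof.* By (2), the row sums of $|Z|D$ are at most $\rho$. The symmetric matrix $D^{1/2}|Z|D^{1/2}$ has the same spectral radius, so its norm is at most $\rho$. For real $f$ and $I=D^{1/2}f$, Lemma 1 gives
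$$I^TGI\le2\mathcal E(ZI)\le2|I^TZI|\le2\rho\|f\|_2^2.$$
This is equivalent to $D\preceq2\rho L$. It follows that $\hat G\preceq G\preceq2\hat G$, and so $K_{jj}\le d_j^2R_{k(j)}^2\le1$.

For each class $t$, let $I_t=\sum_{j:t_j=t}g_jJ_j\mathbf e_{k(j)}$. Then $g^TKg=\sum_tt\,I_t^*\hat GI_t\ge0$. Apply Lemma 4 with $t_0=2t$ if $R_i>2t$, and Lemma 1 otherwise. In both cases
$$|(ZI_t)_i|^2\le2t\kappa^{2\gamma}I_t^*GI_t\le4\kappa^{2\gamma}\,t\,I_t^*\hat GI_t.$$
There are at most $1+\log_2\kappa$ classes and $Ag=\sum_tZI_t$. The Cauchy–Schwarz inequality finishes the proof. □

### 4.3 Discrepancy Approach

The algorithm will push every device up or down according to a sign, and then correct the pushes slightly so that their effects on the voltages nearly cancel. The correction is given by the following matrix.

**Lemma 6.** *Let $\Sigma=\operatorname{diag}(s)$ with $s\in[0,1]^m$, let $0<\epsilon\le1$, and let $Q=(\mathrm{Id}+\epsilon\Sigma K\Sigma)^{-1}$. Then:*

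*(a) the rows of $\mathrm{Id}-Q$ have Euclidean norm at most $\sqrt\epsilon$;*

*(b) the rows of $\operatorname{Re}(A)\Sigma Q$ and $\operatorname{Im}(A)\Sigma Q$ have Euclidean norm at most $\nu/(2\sqrt\epsilon)$;*

*(c) the absolute row and column sums of $\mathrm{Id}-Q$ are at most $2\epsilon\rho$.*

*Proof.* We have $0\prec Q\preceq\mathrm{Id}$. Part (a) follows from the diagonal entries of
$$(\mathrm{Id}-Q)^2\preceq\mathrm{Id}-Q\preceq\epsilon\Sigma K\Sigma.$$
For (b), Lemma 5 gives, for real $g$,
$$|(A\Sigma Qg)_i|^2\le\nu^2g^TQ\Sigma K\Sigma Qg=\frac{\nu^2}{\epsilon}g^T(Q-Q^2)g\le\frac{\nu^2}{4\epsilon}\|g\|_2^2.$$

For (c), we use the argument behind Kato's inequality. Fix a device $l$ of class $t$. The column $q=Q\mathbf e_l$ vanishes outside that class. Let
$$\phi=\hat G\sum_js_jq_jJ_j\mathbf e_{k(j)},\qquad\theta_j=\operatorname{Re}(J_j^*\phi_{k(j)}).$$
For $j$ in class $t$, the equation defining $q$ reads $q_j=\delta_{jl}-\epsilon ts_j\theta_j$. The off-diagonal entries of $\hat L$ are nonpositive, so at each bus $k$,
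$$|\phi_k|(\hat L|\phi|)_k\le\operatorname{Re}\big(\phi_k^*(\hat L\phi)_k\big)=\sum_{j:k(j)=k}s_jq_j\theta_j\le d_l|\phi_k|\,\delta_{k,k(l)}.$$
Where $\phi_k=0$, we have $(\hat L|\phi|)_k\le0$ directly. Hence $\hat L|\phi|\le d_l\mathbf e_{k(l)}$, which gives $|\phi_k|\le d_l\hat G_{k,k(l)}$. By (2) and (5),
$$\sum_j|\delta_{jl}-q_j|\le\epsilon td_l\sum_jd_j\hat G_{k(j)k(l)}\le2\epsilon\rho.$$
The row sums obey the same bound because $Q$ is symmetric. □

Random signs would violate some constraint in a large enough network. To apply the local lemma instead, we need each device to take part in few distinct constraints.

**Definition 1.** *A real matrix $B$ is $\Lambda$-local if two conditions hold. First, each row has $\ell_1$ norm at most $\Lambda$. Second, for every column $j$ and every $\theta\in(0,1]$, any set of rows with $|B_{ij}|>\theta$ and pairwise Euclidean distances greater than $\theta$ has at most $\Lambda\theta^{-4}$ members.*

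A matrix whose absolute row and column sums are at most $\Lambda$ is $\Lambda$-local. When matrices are stacked, their parameters add.

**Lemma 7.** *Let $X$ be a real $m\times m$ matrix with spectral norm at most $1$ and absolute row and column sums at most $3\rho$. Then $\operatorname{Re}(A)X$, $\operatorname{Im}(A)X$ and $|A|X$ are each $1440\kappa\rho^4$-local.*

*Proof.* The row norms are at most $3\rho^2$. For the second condition, we show that each separated row requires a fixed amount of energy, and then bound the energy available.

View each line as a unit interval, and write $\int$ for $\sum_ew_e\int_0^1$. For a Lipschitz function $\phi$ that vanishes at the ground, the energy of its bus values is at most $\int|\phi'|^2$. Extend column $l$ of $A$ affinely along the lines to a function $v_l$, and let $a=(v_1,\dots,v_m)$. By (2) and Lemma 1,
$$\|a\|_2\le\rho\ \text{ everywhere},\qquad|v_l(k(l))|\le1,\qquad\int|v_l'|^2\le d_l^2R_{k(l)}\le1/R_{\min}.$$
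Let $b$ be $\operatorname{Re}(a)X$, $\operatorname{Im}(a)X$ or $|a|X$, as appropriate. Then $\|b'\|_2\le\|a'\|_2$ almost everywhere. Fix a column $j$ and let $\eta$ be coordinate $j$ of $b$. The triangle inequality gives $\int\eta'^2\le9\rho^2/R_{\min}$.

We first prove a Caccioppoli-type estimate. Pair the equation $e^{\mathbf j\beta}Yv_l=e^{\mathbf j\beta}J_l\mathbf e_{k(l)}$ with the bus values of $\eta^2v_l$. Since $v_l'$ is constant on each line, this yields
$$\operatorname{Re}\int(1+\mathbf j\tau)\,v_l'\,\big((\eta^2v_l)'\big)^*\le d_l\,\eta(k(l))^2.$$
Because $|1+\mathbf j\tau|\le\sqrt2$, the real part of the integrand is at least
$$\eta^2|v_l'|^2-2\sqrt2\,|\eta\eta'v_lv_l'|\ge\tfrac12\eta^2|v_l'|^2-4\eta'^2|v_l|^2.$$
Summing over $l$ and using $D\preceq2\rho L$, we get
$$\int\eta^2\|a'\|_2^2\le2(4\rho^2+2\rho)\int\eta'^2\le\frac{90\rho^4}{R_{\min}}.\tag{6}$$

Now let $\mathcal N$ be a set of buses whose rows $b(i)$ are as in Definition 1. For $i\in\mathcal N$, put
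$$\phi^{(i)}=\big(1-2\|b-b(i)\|_2/\theta\big)_+.$$
This function equals $1$ at bus $i$ and $0$ at the ground. By Lemma 1, its energy is at least $1/R_{\max}$. The sets $\{\phi^{(i)}>0\}$ are disjoint, and $|\eta|>\theta/2$ on each of them. Therefore
$$\frac{|\mathcal N|}{R_{\max}}\le\frac4{\theta^2}\int_{\{|\eta|>\theta/2\}}\|a'\|_2^2\le\frac{16}{\theta^4}\int\eta^2\|a'\|_2^2.$$
The claim follows from (6). □

**Lemma 8.** *There is an absolute constant $C_0\ge1$ with the following property. Given a $\Lambda$-local matrix with $m$ columns and $\Lambda\ge3$, one can find in expected polynomial time a vector $g\in\{\pm1\}^m$ such that every row $b$ satisfies*
$$|b\cdot g|\le C_0(\|b\|_2+1)\sqrt{\ln\Lambda}.$$

*Proof.* We split each row into layers by magnitude. For $0\le p\le\lceil\log_4m\rceil$, let $\theta_p=4^{-p}/\Lambda$. Let $b^{[p]}$ have entries $\operatorname{sign}(b_j)(|b_j|-\theta_p)_+$. Define $b^{(0)}=b^{[0]}$ and $b^{(p)}=b^{[p]}-b^{[p-1]}$ for $p\ge1$. The following facts are immediate.

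- The remainder $b-\sum_pb^{(p)}$ has $\ell_1$ norm at most $1$.
- Each map $b\mapsto b^{(p)}$ is 1-Lipschitz in the Euclidean norm.
- The support of $b^{(p)}$ has size $n_p(b)=\#\{j:|b_j|>\theta_p\}\le4^p\Lambda^2$.
- We have $\sum_p\theta_pn_p(b)\le\frac43\|b\|_1\le\frac43\Lambda$.
- For $p\ge1$, the entries of $b^{(p)}$ are at most $4\theta_p$ in absolute value, and $\|b^{(p)}\|_2\le2^{1-p}$.

For each $p$, scan the rows in nondecreasing order of $n_p$. Keep a row if its $p$th layer is at distance greater than $\theta_p$ from that of every row already kept. Each row $b$ then has a kept representative $\tilde b$ at level $p$ with $n_p(\tilde b)\le n_p(b)$ and $\|b^{(p)}-\tilde b^{(p)}\|_2\le\theta_p$. Consequently,
$$\|b^{(p)}-\tilde b^{(p)}\|_1\le\theta_p\sqrt{2n_p(b)}\le\sqrt2\,2^{-p}.\tag{7}$$
By Definition 1, each column lies in the support of at most $\Lambda\theta_p^{-4}$ kept layers at level $p$.

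Draw $g$ uniformly at random. To each kept layer assign the weight $\mu_p=\theta_p^5/\Lambda^2$ and the event
$$|\tilde b^{(p)}\cdot g|>\|\tilde b^{(p)}\|_2\sqrt{2\ln(2/\mu_p)+6n_p(\tilde b)/\Lambda^2}.$$
By Hoeffding's inequality, this event has probability at most $\mu_p\exp(-3n_p(\tilde b)/\Lambda^2)$. The events involving any one sign have total weight at most $\sum_p\theta_p/\Lambda\le\frac43\Lambda^{-2}$. Since $1-\mu\ge e^{-2\mu}$ for $\mu\le\frac12$, the hypothesis of Lemma 2 holds. We thus obtain a vector $g$ that avoids all the events, and the expected number of resamplings is at most the number of events.

Fix a row $b$, and note that $\ln(2/\mu_p)=O(p+\ln\Lambda)$. Its representative at level $0$ contributes $O((\|b\|_2+1)\sqrt{\ln\Lambda})$. For $p\ge1$ we have $\|\tilde b^{(p)}\|_2\le\min\{2^{1-p},4\theta_p\sqrt{n_p(b)}\}$, so the representative at level $p$ contributes at most
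$$2^{1-p}\,O(\sqrt{p+\ln\Lambda})+10\,\theta_pn_p(b)/\Lambda.$$
These terms sum to $O(\sqrt{\ln\Lambda})$. The remainder and the errors (7) add $O(1)$. □

### 4.4 Voltage Control Algorithm

For a complex vector $v$, let $\|v\|_\square=\max\{\|\operatorname{Re}v\|_\infty,\|\operatorname{Im}v\|_\infty\}$. Set
$$\Lambda=5000\kappa\rho^4,\qquad\ell=\ln\Lambda,\qquad\epsilon=\frac1{1600C_0^2\ell},\qquad\Delta_0=C_1\nu\ell^2,$$
where $C_1$ is the absolute constant of Proposition 1 below.

---

**Algorithm 1** Rounding a continuous dispatch.

**Input:** The network, the solution $(\hat x,\hat U)$ and the cost vector $c$.

1. Let $x^0$ minimize $c^Tx$ over all $x\in[0,1]^m$ with $\|A(x-\hat x)\|_\square\le\Delta_0$. Set $x\leftarrow x^0$.
2. Repeat $\lceil100\ln\rho\rceil$ times:
   - Set $s_j=\min\{x_j,1-x_j\}$. Set $o_j=1$ if $x_j\le\frac12$ and $o_j=-1$ otherwise.
   - Form $\Sigma=\operatorname{diag}(s)$ and $Q=(\mathrm{Id}+\epsilon\Sigma K\Sigma)^{-1}$.
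   - Stack the matrices $\epsilon^{-1/2}(\mathrm{Id}-Q)$, $\operatorname{Re}(A)\Sigma Q$, $\operatorname{Im}(A)\Sigma Q$ and $|A|\Sigma^{1/2}\operatorname{diag}(o)$.
   - Apply Lemma 8 to the stack to obtain $g$, and set $x\leftarrow x+\frac12\Sigma Qg$.
3. Round each $x_j$ to the nearest integer $z_j$, and **return** $z$.

---

The first block of the stack keeps the correction small. The next two keep the voltages in place. The last one forces progress toward integrality as seen from every bus at once, which is why the number of rounds does not depend on $m$.

**Proposition 1.** *There is an absolute constant $C_1$ such that, from any $x^0\in[0,1]^m$, Steps 2 and 3 return $z\in\{0,1\}^m$ with $\|A(z-x^0)\|_\square\le C_1\nu\ell^2$. Moreover, $z_j=x_j^0$ whenever $x_j^0$ is an integer.*

*Proof.* By Lemma 6(c), the first block is $2\rho$-local. The same part shows that $\Sigma Q$ satisfies the hypotheses of Lemma 7, and so does the diagonal matrix $\Sigma^{1/2}\operatorname{diag}(o)$. The stack is therefore $\Lambda$-local.

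By Lemmas 6(a) and 8,
$$\|g-Qg\|_\infty\le2C_0\sqrt{\epsilon\ell}=\tfrac1{20}.$$
Thus coordinate $j$ moves by at most $0.525s_j$. It stays in $[0,1]$, and it does not move if it is an integer. By Lemmas 6(b) and 8, each round changes $Ax$ by $O(\nu\sqrt{\ell/\epsilon})=O(\nu\ell)$. All rounds together change it by $O(\nu\ell^2)$.

It remains to bound the error of Step 3. Let primes denote values after a round. Measuring the distance to the endpoint that was nearest before the round gives $s_j'\le s_j(1.025+o_jg_j/2)$. Checking both values of $o_jg_j$, we find
$$\sqrt{s_j'}\le\sqrt{s_j}\,(0.98+0.255\,o_jg_j).$$
Define $\omega_i=\sum_j|A_{ij}|\sqrt{s_j}$. Since $|A_{ij}|\le\nu$, row $i$ of the last block has Euclidean norm at most $\sqrt{\nu\omega_i}$. Lemma 8 and the arithmetic-geometric mean inequality now give
$$\omega_i'\le0.98\,\omega_i+0.255\,C_0(\sqrt{\nu\omega_i}+1)\sqrt\ell\le0.99\,\omega_i+O(\nu\ell).$$
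Initially $\omega_i\le\rho$, so $\omega_i=O(\nu\ell)$ after the last round. Step 3 changes $(Ax)_i$ by at most $\sum_j|A_{ij}|s_j\le\omega_i$. □

**Theorem 1.** *There is an absolute constant $C$ with the following property. In the model of Section 3.1, let $(\hat x,\hat U)$ solve (1) and satisfy Assumption 1. Suppose that*
$$\Delta:=\frac C{1-\xi}\,\sigma\,\kappa^{\gamma}\ln^{5/2}\frac{2\kappa}\sigma\le r.$$
*Then for every $c\in\mathbb R^m$, Algorithm 1 returns $z\in\{0,1\}^m$ with $c^Tz\le c^T\hat x$, and (1) with setting $z$ has a solution $U$ with $\|U-\hat U\|_\infty\le\Delta$.*

*Proof.* Step 1 is feasible because $\hat x$ satisfies its constraints. By Proposition 1, $\|A(z-\hat x)\|_\infty\le2\sqrt2\,\Delta_0$. Also $\nu=O(\kappa^\gamma\sqrt\ell)$ and $\ell=O(\ln(2\kappa/\sigma))$. Lemma 3 gives the voltage bound.

For the cost we follow [19]. Since $z$ agrees with $x^0$ on its integer coordinates, the point $x=x^0+\delta(\hat x-z)$ lies in $[0,1]^m$ for small $\delta>0$. Furthermore,
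$$x-\hat x=(1-\delta)(x^0-\hat x)+\delta(x^0-z),$$
so $x$ is feasible in Step 1. Optimality of $x^0$ implies $c^T(\hat x-z)\ge0$. □

In particular, a dispatch that satisfies these hypotheses and meets the voltage limits with margin $\Delta$ rounds to an action that meets them exactly. If $\hat x$ is instead a global optimum of the continuous problem with the original limits, then $z$ costs no more than the best feasible discrete action, and it exceeds the limits by at most $\Delta$.

### 4.5 Complexity Analysis and Lower Bound

Algorithm 1 solves one linear program and then runs $O(\log(2/\sigma))$ rounds. Each round inverts an $m\times m$ matrix and applies Lemma 8 to $3n+m$ rows. Counting arithmetic operations and elementary functions at unit cost, its expected running time is polynomial in $n$, $m$ and $\log(2/\sigma)$.

To show that the exponent is optimal, we build a passive amplifier, described by its rotated admittances. It has rings $t=0,\dots,T$ of $N$ buses each. With $\delta=\pi/N$, the buses of ring $t$ are at the angles $\psi\in t\delta+2\delta\mathbb Z$ modulo $2\pi$. For $t<T$, bus $(t,\psi)$ is joined to $(t+1,\psi\pm\delta)$ by a line of admittance $q^te^{\pm\mathbf j\alpha}$. Lines of admittance $1$ join bus $(0,0)$ to an input bus and every other bus of ring $0$ to the ground.

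**Lemma 9.** *Let $\alpha\in(0,\pi/4]$ and $0<\gamma'<\gamma$. There are $N\ge3$, a rational $q\in(0,1)$ and $\Gamma>q^{-\gamma'}$ such that the following holds for all $T\ge1$. If the input has voltage $u_{\rm in}$ and no current is injected in the rings, then some bus of ring $T$ has*
$$|\operatorname{Re}u|\ge|u_{\rm in}|\,\frac{\Gamma^T/3-1}{2N}.$$

*Proof.* Let $a_\pm=\cos(\alpha\mp\delta)/\cos\alpha$. For large $N$, we have $a_+>1>a_->0$ and $a_+a_-<1$. Define $\phi_t^\pm=\frac1N\sum_\psi u(t,\psi)e^{\mp\mathbf j\psi}$. Kirchhoff's law gives
$$(1+q)\phi_t^\pm=qa_\mp\phi_{t+1}^\pm+a_\pm\phi_{t-1}^\pm\quad(0<t<T),$$
$$\phi_T^\pm=a_\pm\phi_{T-1}^\pm,\qquad\phi_0^\pm+2\cos\alpha\,(\phi_0^\pm-a_\mp\phi_1^\pm)=u_{\rm in}/N.$$
Backward substitution shows that $\phi_t^\pm=h_t^\pm\phi_{t-1}^\pm$, where $h_T^\pm=a_\pm$, $h_t^\pm=\Psi_\pm(h_{t+1}^\pm)$ and
$$\Psi_\pm(h)=\frac{a_\pm}{1+q(1-a_\mp h)}.$$
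The map $\Psi_\pm$ is increasing on $[0,a_\pm]$ and sends this interval into itself. The equation for ring $0$ then gives $|u_{\rm in}|/(3N)\le|\phi_0^\pm|\le|u_{\rm in}|/N$. Since $a_-<1$, we also have $|\phi_T^-|\le|u_{\rm in}|/N$.

Put $s=\tan(\alpha/2)$, $\tau=\tan\alpha$ and $\Gamma=e^{s\delta}$. For large $N$ we have $\Gamma<a_+$. If
$$q\le q_0:=\frac{a_+/\Gamma-1}{1-a_-\Gamma},$$
then $\Psi_+(\Gamma)\ge\Gamma$, so every $h_t^+\ge\Gamma$ and $|\phi_T^+|\ge\Gamma^T|u_{\rm in}|/(3N)$.

The numerator and denominator of $q_0$ equal, respectively,
$$(\tau-s)\delta\mp\tfrac12(1+2\tau s-s^2)\delta^2+O(\delta^3).$$
Using $\tau=2s/(1-s^2)$ and $\gamma=s^2/(1+s^2)$, we obtain
$$\ln\frac1{q_0}=\frac{1+2\tau s-s^2}{\tau-s}\,\delta+O(\delta^2)=\frac{s\delta}\gamma+O(\delta^2).$$
Thus $\ln\Gamma/\ln(1/q_0)\to\gamma$ as $N\to\infty$. Take $N$ large and a rational $q$ just below $q_0$. The first Fourier coefficient of $\operatorname{Re}u$ on ring $T$ is $\frac12(\phi_T^++(\phi_T^-)^*)$, and its modulus is at most $\max|\operatorname{Re}u|$. □

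**Theorem 2.** *Fix $\alpha\in(0,\pi/4]$ and $0<\gamma'<\gamma$. For arbitrarily large $\kappa_0$ there is a family of instances, with capacitor banks as the only switchable devices, such that the following hold. The implied constants depend only on $\alpha$ and $\gamma'$.*

*(a) Every instance has $\kappa=\Theta(\kappa_0)$ and $\sigma=\Theta(\kappa_0^{-2})$. The dispatch $\hat x=\frac13\mathbf 1$ gives $\hat U=\mathbf 1$ and satisfies the hypotheses of Theorem 1 with $r=\frac12$ and $\xi\le\frac12$.*

*(b) It is NP-hard to distinguish instances in which some $z\in\{0,1\}^m$ has $\max_i\big||U_i|-1\big|\le\sigma$ from instances in which every $z\in\{0,1\}^m$ has $\max_i\big||U_i|-1\big|\ge\kappa^{\gamma'}\sigma$. Instances of both kinds occur.*

*Proof.* Decrease $\alpha$ slightly so that its sine and cosine are rational, keeping $\gamma'<\sin^2(\alpha/2)$. Take $\beta=\pi/2-\alpha$, and take $N$, $q$ and $\Gamma$ from Lemma 9. Let $T$ be large, $\kappa_0=q^{-T}$ and $d=q^{2T}$. All data below are rational.

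We reduce from exact cover by 3-sets, which is NP-complete when every element lies in exactly three sets [9]. Use one source at voltage $1$. Create a bus for each set $j$ and a bus for each element $p$. Join each set bus to the source and to its three elements by lines of rotated admittance $1$. Make each element bus the input of its own amplifier, whose ground is the source. At each set bus, place a switchable capacitor with $y=\mathbf jd$ and a fixed reactor with $y=-\mathbf jd/3$. Then $\hat x=\frac13\mathbf 1$ gives $\hat U=\mathbf 1$.

Every bus has $R_i\ge1/L_{ii}\ge\frac14$, and set buses have $R_i\le1$. Hence $d/4\le\sigma\le d$. Every ring bus has a path to the ground, inside its amplifier, of resistance $O(\kappa_0)$. On the last ring, $1/L_{ii}=\Omega(\kappa_0)$. Thus $\kappa=\Theta(\kappa_0)$.

Let $u=ZI$ with $I$ supported on the set buses. An amplifier draws a rotated current $y_{\rm in}u_p$ from its input. Its energy is $\operatorname{Re}(y_{\rm in})|u_p|^2$, which is at least the energy $|y_{\rm in}u_p|^2$ of its input line. So $\operatorname{Re}y_{\rm in}\ge0$ and $|y_{\rm in}|\le1$. Kirchhoff's law reads
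$$4u_j=e^{\mathbf j\beta}I_j+\sum_{p\in j}u_p,\qquad(3+y_{\rm in})u_p=\sum_{j\ni p}u_j.\tag{8}$$
It follows that $\max_p|u_p|\le\max_j|u_j|\le\|I\|_\infty$. Each amplifier therefore has energy at most $\|I\|_\infty^2$. The Cauchy–Schwarz inequality along a path to the ground gives $\|u\|_\infty=O(\sqrt{\kappa_0})\|I\|_\infty$. Hence $\xi=O(d\sqrt{\kappa_0})$, and (a) holds for large $T$.

For a setting $z$, take $I_j=-\mathbf jd(z_j-\frac13)$. Equation (1) is linear in $U$ here, and its unique solution is $U=\mathbf 1+u+O(\xi^2)$ with $\|u\|_\infty\le\xi$. Since $\xi^2=O(d/\kappa_0)$,
$$|U_i|-1=\operatorname{Re}u_i+O(d/\kappa_0).\tag{9}$$

If $z$ is an exact cover, then (8) is solved by $u_j=e^{\mathbf j\beta}I_j/4$ on the set buses and $u=0$ elsewhere. By (9), every deviation is at most $d/6+O(d/\kappa_0)\le\sigma$.

If $z$ is not an exact cover, then $|\sum_{j\ni p}I_j|\ge d$ for some element $p$. By (8), this sum is at most $(16+9)\max_{p'}|u_{p'}|$. Some amplifier thus has an input of modulus at least $d/25$. By Lemma 9 and (9), some bus deviates by $\Omega(\Gamma^Td)$. Since $\Gamma>q^{-\gamma'}$, this is at least $\kappa^{\gamma'}\sigma$ for large $T$. □

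On these instances, Theorem 1 gives error $\kappa^{\gamma+o(1)}\sigma$ as $\kappa_0\to\infty$. The exponent $\gamma$ is therefore the threshold both for the existence of a rounding and, unless $\mathrm{NP}\subseteq\mathrm{BPP}$, for finding one in randomized polynomial time when a much better one exists.

## 5. NUMERICAL ILLUSTRATION

We have not run simulations. This section only evaluates the amplification bound. Lemmas 1 and 4, applied to a single injection, give
$$|Z_{ik}|\le R_k\,(2\kappa-1)^\gamma\quad\text{for all buses }i,k.$$
The table lists the factor $(2\kappa-1)^\gamma$.

| Spread $2\alpha$ of line angles | $\gamma$ | $\kappa=10^2$ | $\kappa=10^4$ |
|---|---|---|---|
| 20° | 0.0076 | 1.04 | 1.08 |
| 40° | 0.0302 | 1.17 | 1.35 |
| 60° | 0.0670 | 1.43 | 1.94 |
| 90° | 0.1464 | 2.17 | 4.26 |

The energy bound of Lemma 1 alone would give $\sqrt\kappa$, that is, 10 and 100. Although $\kappa$ can be large, for example on a long feeder, the amplification is close to one when the line angles are moderately spread.

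## 6. CONCLUSIONS AND FUTURE WORK

We studied the rounding of switched shunts and loads under the exact AC equations, in lossy meshed PQ networks with fixed-phasor sources. Under a loading condition and for small enough steps, a continuous dispatch can be made discrete in expected polynomial time at no extra cost. The voltage error is $\kappa^{\sin^2(\alpha/2)}$ device steps, up to the loading margin and factors logarithmic in $\kappa/\sigma$. The numbers of buses and devices do not appear in the bound, and the exponent is optimal.

We do not know whether the factor that depends on $\log(1/\sigma)$ is necessary. Removing it and reducing the constant would bring the guarantee closer to practical step sizes. PV buses and tap changers need new arguments, because they are not Lipschitz current injections at a single bus. It would also be useful to replace the condition $\xi<1$ by a bound on the inverse of the power flow Jacobian.

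## 7. REFERENCES

[1] W. Banaszczyk. Balancing vectors and Gaussian measures of n-dimensional convex bodies. *Random Structures & Algorithms*, 12(4):351–360, 1998.

[2] N. Bansal, D. Dadush, S. Garg, and S. Lovett. The Gram–Schmidt walk: A cure for the Banaszczyk blues. *Theory of Computing*, 15, 2019.

[3] S. Bolognani and S. Zampieri. On the existence and linear approximation of the power flow solution in power distribution networks. *IEEE Transactions on Power Systems*, 31(1):163–172, 2016.

[4] A. Carbonaro and O. Dragičević. Convexity of power functions and bilinear embedding for divergence-form operators with complex coefficients. *Journal of the European Mathematical Society*, 22(10), 2020.

[5] A. Cialdea and V. Maz'ya. Criterion for the $L^p$-dissipativity of second order differential operators with complex coefficients. *Journal de Mathématiques Pures et Appliquées*, 84:1067–1100, 2005.

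[6] K. Dvijotham, P. Van Hentenryck, M. Chertkov, S. Misra, and M. Vuffray. Graphical models for optimal power flow. *arXiv:1606.06512*, 2016.

[7] H. Epstein. Synthesis of passive RC networks with gains greater than unity. *Proceedings of the IRE*, 39, 1951.

[8] A. Fialkow and I. Gerst. The maximum gain of an RC network. *Proceedings of the IRE*, 41, 1953.

[9] T. F. Gonzalez. Clustering to minimize the maximum intercluster distance. *Theoretical Computer Science*, 38:293–306, 1985.

[10] S. Guo, E. X. Fang, and J. Lu. Vector balancing in polynomial time. *arXiv:2609.23540*, 2026.

[11] C. Harshaw, F. Sävje, D. A. Spielman, and P. Zhang. Balancing covariates in randomized experiments with the Gram–Schmidt walk design. *Journal of the American Statistical Association*, 119, 2024.

[12] N. J. A. Harvey. A note on the discrepancy of matrices with bounded row and column sums. *arXiv:1307.2159*, 2013.

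[13] M. Khonji, S. C.-K. Chau, and K. Elbassioni. Combinatorial optimization of AC optimal power flow with discrete demands in radial networks. *arXiv:1709.08431*, 2017.

[14] A. Linhares and C. Swamy. Approximating min-cost chain-constrained spanning trees: A reduction from weighted to unweighted problems. *Mathematical Programming*, 172, 2018.

[15] Z. Liu, A. Clark, P. Lee, L. Bushnell, D. Kirschen, and R. Poovendran. Towards scalable voltage control in smart grid: A submodular optimization approach. *ACM/IEEE International Conference on Cyber-Physical Systems (ICCPS)*, 2016.

[16] T. McNamara, A. Pandey, A. Agarwal, and L. Pileggi. Two-stage homotopy method to incorporate discrete control variables into AC-OPF. *arXiv:2110.07522*, 2021.

[17] R. A. Moser and G. Tardos. A constructive proof of the general Lovász local lemma. *Journal of the ACM*, 57(2), 2010.

[18] A. Muranova and W. Woess. Networks with complex weights: Green function and power series. *arXiv:2201.09085*, 2022.

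[19] C. Swamy, V. Traub, L. Vargas Koch, and R. Zenklusen. Unsplittable cost flows from unweighted error-bounded variants. *arXiv:2510.21287*, 2025.

[20] S. Tong, M. A. Boateng, M. Tanneau, and P. Van Hentenryck. Volt/VAR optimization in transmission networks with discrete-control devices. *arXiv:2601.22080*, 2026.

[21] Z. Wang, B. Cui, and J. Wang. A necessary condition for power flow insolvability in power distribution systems with distributed generators. *IEEE Transactions on Power Systems*, 32(2):1440–1450, 2017.
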